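# A short proof of the theorem on recursive dependencies for general logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin and Vrain gave a test for a learned, function-free general logic program that defines one target predicate, extensionally covers its positive examples and extensionally rejects its negative ones. If the recursive dependencies of the program prove the examples in Fitting semantics, then so does the program. We give a short, self-contained proof of this theorem. It rests on one identity: as far as the examples are concerned, a step of the dependency program is a step of the learned program in which only examples may serve as recursive premises. The theorem follows by exhibiting one closed set. The identity also yields the converse when every ground target atom is labelled.

## 1 Introduction

Empirical learners such as FOIL [7] evaluate a clause extensionally: they answer its recursive calls by looking at the examples. A program may pass this evaluation and prove nothing, as $q(X)\leftarrow q(X)$ does. For programs with negation, Martin and Vrain [5] address the difficulty with a ground program $\mathcal P_{rec}$ that records how the examples depend on one another. Their main result (theorem 2, here and in [5]) says that, for a program covering the positive examples and rejecting the negative ones, it is enough to prove the examples from $\mathcal P_{rec}$.

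The proof in [5], the only one we know of, runs the fixpoint computations of the two programs side by side. It compares them by induction, tracing each dependency back to the literals of its clause, and then chooses a stage at which both computations have stopped. We compare the two *operators* instead. Their relation is an identity that can be read off the definition of $\mathcal P_{rec}$, and the rest of the proof takes three lines. The distinction between positive and negative examples remains, and one inclusion of the identity is implicit in the induction step of [5]. The only induction left is the standard one showing that the semantics is a least fixpoint.

The tools are classical. Bounding a least fixpoint by a closed set is fixpoint induction [8, 6], and our use of it is an instance of the argument behind fixpoint fusion [1]. Related results use level mappings: a completeness criterion for definite programs [2, theorem 5.10], which Drabent credits to Deransart and Małuszyński, and the characterization of Fitting semantics by Hitzler and Wendt [4]. We need neither. For completeness we also prove the auxiliary theorem 1 of [5]. It is a special case of the splitting of least fixpoints [9, section 3.2], and we claim no novelty for that argument.

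## 2 Semantics

### 2.1 Semantics of general programs

Programs have no function symbols other than constants, and all are instantiated over the same finite set of constants. The predicates are a finite set BASE of basic predicates and a target predicate $q\notin$ BASE. We write $\mathcal L$ for the finite set of all ground literals, and $Inst_{\mathcal Q}$ for the set of ground instances of the clauses of a program $\mathcal Q$. A ground clause is written $p\leftarrow\beta$, where the body $\beta$ is a set of literals.

The complement of a literal $l$ is $-l$, and $-S=\{-l\mid l\in S\}$. A set of literals is *consistent* if it contains no complementary pair.

**Definition 1.** A set $I\subseteq\mathcal L$ *satisfies* a body $\beta$ if $\beta\subseteq I$. It *refutes* $\beta$ if $-l\in I$ for some $l\in\beta$.

**Definition 2** (Fitting [3]). Let $\mathcal Q$ be a program defining some of the predicates. For $I\subseteq\mathcal L$, the set $\mathcal F_{\mathcal Q}(I)$ consists of the following literals, where $p$ ranges over the ground atoms of those predicates:

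- $p$, if $I$ satisfies the body of some clause $p\leftarrow\beta$ of $Inst_{\mathcal Q}$;
- $\neg p$, if $I$ refutes the body of every clause $p\leftarrow\beta$ of $Inst_{\mathcal Q}$.

We allow $I$ to be inconsistent. The operator $\mathcal F_{\mathcal Q}$ is monotone on all subsets of $\mathcal L$.

For any monotone operator $F$ on these subsets, the sequence $\emptyset,F(\emptyset),F^2(\emptyset),\dots$ increases, so it stops at a fixpoint $\operatorname{lfp}F$. Moreover,

$$F(X)\subseteq X\quad\Longrightarrow\quad \operatorname{lfp}F\subseteq X, \tag{1}$$

because $I\subseteq X$ implies $F(I)\subseteq F(X)\subseteq X$. The *Fitting semantics* of $\mathcal Q$ is $\mathcal M_{\mathcal Q}=\operatorname{lfp}\mathcal F_{\mathcal Q}$.

### 2.2 Semantics relative to the knowledge base

The knowledge base is represented by a consistent, possibly partial set $B$ of basic literals, written $\mathcal M_{\rm BK}$ in [5]. The learned program $\mathcal P$ defines $q$: its heads are built with $q$, and its bodies with BASE $\cup\{q\}$. Put

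$$G(I)=\mathcal F_{\mathcal P}(B\cup I),\qquad M=\operatorname{lfp}G .$$

The set $M$ is the semantics of $\mathcal P$ relative to $B$, written $\mathcal M_{\mathcal P}(\mathcal M_{\rm BK})$ in [5]. It contains only $q$-literals. It is consistent, since a consistent set cannot both satisfy and refute a body.

**Theorem 1** (Martin and Vrain). *Suppose that $B=\mathcal M_{\rm BK}$, where* BK *is a general program defining* BASE *in which $q$ does not occur. Then the sequence $G^i(\emptyset)$ converges, and its limit $M$ satisfies $\mathcal M_{\mathcal P\cup{\rm BK}}=B\cup M$.*

The proof is in annex A. The proof of theorem 2 does not depend on it.

## 3 Validation against the examples

Let $E^+$ and $E^-$ be disjoint sets of ground $q$-atoms, and let $E=E^+\cup\neg E^-$. We call the literals of $E$ the *examples*. The set $E$ is *total* if every ground $q$-atom belongs to $E^+\cup E^-$.

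The aim of learning is $E\subseteq M$, which is the strong induction criterion of [5]. An empirical learner checks the following conditions instead.

**Definition 3.** The program $\mathcal P$ *extensionally covers* $p$ if $B\cup E$ satisfies the body of some clause $p\leftarrow\beta$ of $Inst_{\mathcal P}$. It *extensionally rejects* $p$ if $B\cup E$ refutes the body of every such clause.

## 4 Recursive dependencies

### 4.1 Definition and main theorem

**Definition 4** ([5]). Let $\mathcal P$ extensionally cover every atom of $E^+$ and extensionally reject every atom of $E^-$. The program $\mathcal P_{rec}$ of *recursive dependencies* is obtained from the clauses $p\leftarrow\beta$ of $Inst_{\mathcal P}$ by two rules:

- (D+) if $p\in E^+$ and $B\cup E$ satisfies $\beta$, include $p\leftarrow\beta\cap E$;
- (D−) if $p\in E^-$ and $B$ does not refute $\beta$, include $p\leftarrow\beta\cap(-E)$.

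This is the construction of [5] in set notation. In (D+), $\beta\cap E$ is the set of $q$-literals of $\beta$. In (D−), $-E=E^-\cup\neg E^+$. The further requirement in [5] that the clause reject $p$ holds automatically, since $\mathcal P$ rejects $p$.

We regard $\mathcal P_{rec}$ as defining all ground $q$-atoms. Using only the symbols that occur in $\mathcal P_{rec}$ could only shrink its semantics, so theorem 2 covers that convention too.

**Theorem 2** (Martin and Vrain). *Let $\mathcal P$ extensionally cover every atom of $E^+$ and extensionally reject every atom of $E^-$, relative to $B$. If $E\subseteq\mathcal M_{\mathcal P_{rec}}$, then $E\subseteq M$.*

The proof is in annex B. Its idea is that $\mathcal P_{rec}$ derives examples exactly as $\mathcal P$ would if it forgot, before each step, every $q$-literal that is not an example. Forgetting premises cannot produce new conclusions.

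### 4.2 The converse

**Example 1.** Take the constants $a,b$, the set $E=\{q(a)\}$ and the program

$$q(a)\leftarrow q(a),\qquad q(a)\leftarrow q(b),\qquad q(b)\leftarrow .$$

The first clause covers $q(a)$ and is the only recursive dependency. Hence $\mathcal M_{\mathcal P_{rec}}=\{\neg q(b)\}$, whereas $M=\{q(a),q(b)\}$.

So the converse of theorem 2 can fail, and the two semantics may even contradict each other outside $E$. For total $E$, however, the test is exact.

**Proposition 3.** *Let $\mathcal P$ extensionally cover every atom of $E^+$ and extensionally reject every atom of $E^-$, and let $E$ be total. If $E\subseteq M$, then $E\subseteq\mathcal M_{\mathcal P_{rec}}$.*

The proof is in annex C.

## 5 Conclusion

On the examples, the operator of $\mathcal P_{rec}$ is the operator of $\mathcal P$ with its recursive premises restricted to $E$. This one fact explains why the test of Martin and Vrain is sound, why it can miss a proof that passes through an unlabelled atom, and why it is exact when all target atoms are labelled.

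## A Proof of theorem 1

**Theorem 1.** *If $B=\mathcal M_{\rm BK}$ for a program* BK *defining* BASE *in which $q$ does not occur, then $G^i(\emptyset)$ converges to $M$, and $\mathcal M_{\mathcal P\cup{\rm BK}}=B\cup M$.*

**Proof.** The sequence converges because $G$ is monotone and $\mathcal L$ is finite. Let $N=\mathcal M_{\mathcal P\cup{\rm BK}}$. The two programs define different predicates, so $\mathcal F_{\mathcal P\cup{\rm BK}}(I)=\mathcal F_{\rm BK}(I)\cup\mathcal F_{\mathcal P}(I)$ for all $I$.

Since $\mathcal F_{\rm BK}$ ignores $q$-literals, $\mathcal F_{\mathcal P\cup{\rm BK}}(B\cup M)=\mathcal F_{\rm BK}(B)\cup G(M)=B\cup M$. By (1), $N\subseteq B\cup M$.

Conversely, $\mathcal F_{\rm BK}(N)\subseteq N$ gives $B\subseteq N$ by (1). Then $G(N)=\mathcal F_{\mathcal P}(N)\subseteq N$ gives $M\subseteq N$, again by (1). ∎

## B Proof of theorem 2

**Theorem 2.** *Let $\mathcal P$ extensionally cover every atom of $E^+$ and extensionally reject every atom of $E^-$, relative to $B$. If $E\subseteq\mathcal M_{\mathcal P_{rec}}$, then $E\subseteq M$.*

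**Proof.** For every $I\subseteq\mathcal L$,

$$E\cap\mathcal F_{\mathcal P_{rec}}(I)=E\cap G(E\cap I). \tag{2}$$

Indeed, consider a clause $p\leftarrow\beta$ of $Inst_{\mathcal P}$.

- For $p\in E^+$, the set $B\cup(E\cap I)$ satisfies $\beta$ exactly when (D+) applies and $I$ satisfies the resulting body $\beta\cap E$.
- For $p\in E^-$, the set $B\cup(E\cap I)$ refutes $\beta$ exactly when (D−) does not apply or $I$ refutes the resulting body $\beta\cap(-E)$.

Reading the first line for *some* clause with head $p$, and the second for *every* such clause, gives (2).

Now let $X=M\cup(\mathcal L\setminus E)$. Since $E\cap X\subseteq M$, identity (2) gives

$$E\cap\mathcal F_{\mathcal P_{rec}}(X)\subseteq G(E\cap X)\subseteq G(M)=M,$$

that is, $\mathcal F_{\mathcal P_{rec}}(X)\subseteq X$. By (1), $E\subseteq\mathcal M_{\mathcal P_{rec}}\subseteq X$, and so $E\subseteq M$. ∎

## C Proof of proposition 3

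Since $E$ is total and $M$ is consistent, $E\subseteq M$ forces $E=M$. Let $J=E\cap\mathcal M_{\mathcal P_{rec}}$. Then $G(J)\subseteq G(M)=E$, so identity (2) with $I=\mathcal M_{\mathcal P_{rec}}$ reads $J=G(J)$. By (1), $E=M\subseteq J\subseteq\mathcal M_{\mathcal P_{rec}}$. ∎
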